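\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsthm,amsmath,url}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ques}{Question}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{conj}{Conjecture}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{clm}{Claim}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A phase transition for only rainbow progression sets and their coded caching schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An only rainbow $3$-APs set is a colored subset of $[n]$ in which every $3$-term arithmetic progression receives three distinct colors. Such sets give coded caching schemes with linear subpacketization, where the uncolored integers determine the cache size and the colors determine the rate. In this paper, we ask how few integers can be left uncolored before the saving in colors disappears. We prove that there is a critical exponent $\alpha_3$: with at most $n^{\alpha}$ uncolored integers, $\Omega(n)$ colors are necessary if $\alpha<\alpha_3$, while $n^{1-\Omega(1)}$ colors suffice if $\alpha>\alpha_3$. We show that $6/11\le\alpha_3\le2/3$, whereas the exponent given by Pach and Tomon exceeds $1-10^{-13}$. The lower bound uses an inequality of Katz and Tao, and the upper bound is built from anticommuting matrices. If only neighboring terms of a progression must get distinct colors, the critical exponent is exactly $1/2$. Next, we require that any three colored terms of a $k$-term progression get distinct colors. The critical exponent is then at most $1-c/\log\log k$, and it tends to $1$ if and only if the arithmetic Kakeya conjecture holds. Finally, we derive the corresponding transition for the rainbow caching scheme. A relaxed coloring also splits the complete graph on $n$ vertices into two graphs, each a union of $O(n^{1.757})$ induced matchings, which improves the exponent $1.924$ of Alon, Moitra and Sudakov.
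\end{abstract}

\section{Introduction}
Coded caching, introduced by Maddah-Ali and Niesen \cite{MAN}, uses the memories of the users to turn many separate transmissions into a few coded broadcasts. The original scheme splits each file into a number of packets that is exponential in the number $K$ of users. Much of the later work looks for combinatorial structures which keep a large coding gain with fewer packets, such as placement delivery arrays \cite{PDA} and $(6,3)$-free hypergraphs \cite{SZG}.

The case of $K$ packets per file is closely tied to extremal combinatorics. Shanmugam et al. \cite{STD} obtained such schemes from the nearly complete graphs of Alon, Moitra and Sudakov \cite{AMS}, whose edges split into large induced matchings. Pach and Tomon \cite{PT} found an arithmetic source of these graphs. They showed that for some $\alpha,\beta<1$, all but $n^{\alpha}$ elements of $[n]$ can be colored with $n^{\beta}$ colors so that every $3$-term arithmetic progression ($3$-AP) of colored integers is rainbow. Xu, Xu, Ge and Liu \cite{XXGL} named these objects $(\alpha,\beta)$-only rainbow $3$-APs sets and made them the basis of their rainbow framework. Their scheme has cache fraction $O(K^{\alpha-1})$ and rate $O(K^{\beta})$.

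So far attention has gone to the exponent $\beta$. It can be made arbitrarily small \cite{PT}, although a bounded number of colors is impossible \cite{XXGL}. The exponent $\alpha$ was not optimized in \cite{PT}, where it exceeds $1-10^{-13}$. In the caching scheme, however, $\alpha$ is the memory of the users. This leads to the question of this paper, which we have not seen asked before. \emph{How small can $\alpha$ be if the number of colors is to be $o(n)$, that is, if the scheme is to have an unbounded coding gain?}

Our main results are the following.
\begin{enumerate}
\item First, we prove that the answer is a critical exponent $\alpha_3$. Below it a linear number of colors is needed, and above it a power of $n$ can be saved (Theorem~\ref{thm:transition}).
\item Next, we show that $6/11\le\alpha_3\le2/3$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). We do not determine $\alpha_3$. If the two ends of a $3$-AP are allowed to share a color, our bounds meet and the critical exponent is $1/2$. We also give the explicit pair $\alpha=\beta=0.92$ for only rainbow $3$-APs sets.
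\item For $k$-APs, we require that any three colored terms get distinct colors. For $k>3$ this is stronger than the condition in \cite{PT,XXGL}. We prove that the critical exponent is at most $1-c/\log\log k$, and that it tends to $1$ if and only if the arithmetic Kakeya conjecture is true (Theorems~\ref{thm:loglog} and~\ref{thm:kakeya}).
\item Finally, we show that the gain of the scheme in \cite{XXGL} jumps from bounded to polynomial at the cache fraction $K^{\alpha_3-1}$. With a relaxed coloring, we split the complete graph on $n$ vertices into two graphs, each a union of $O(n^{2-\delta})$ induced matchings, with $\delta=0.243$ (Theorem~\ref{thm:graphs}). The best earlier value we know of is $\delta=0.076$ \cite{AMS}.
\end{enumerate}

Several of our tools come from earlier work. Combining a product construction with an error-correcting code is the idea of the second construction in \cite{AMS}. Random projections, random covers and quadratic maps modulo many primes were used in the study of the arithmetic Kakeya conjecture by Green and Ruzsa \cite{GR}. Saengrungkongka \cite{Sae} recently related that conjecture to sparse $k$-AP covering sets, a problem without colors. The new difficulty here is that a whole color class must work at once, and not only a single pair of integers. We handle it with the classical Jordan--Wigner matrices.

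The paper proceeds as follows. Section~\ref{sec:pre} recalls the rainbow scheme and the facts on sums and differences that we need. The critical exponent is introduced in Section~\ref{sec:critical}. Sections~\ref{sec:three} and~\ref{sec:long} treat $3$-APs and longer progressions, and Section~\ref{sec:caching} returns to coded caching. Section~\ref{sec:conclusion} lists some open problems.

\section{Preliminary}\label{sec:pre}
\subsection{Only rainbow sets}
Write $L_t(x,y)=(1-t)x+ty$. A \emph{ratio set} is a nonempty finite set $T\subset\Q\setminus\{0,1\}$ which is closed under $t\mapsto1-t$.

\begin{dfn}
A \emph{$T$-rainbow coloring} of $[n]$ is a coloring $\chi$ of a subset $A\subseteq[n]$ such that $L_t(x,y)\notin A$ whenever $t\in T$ and $x,y$ are distinct elements of $A$ with $\chi(x)=\chi(y)$. The elements of $[n]\setminus A$ are \emph{uncolored}. A pair $(\alpha,\beta)$ is \emph{$T$-achievable} if for all large $n$ there is such a coloring with at most $n^{\alpha}$ uncolored integers and at most $n^{\beta}$ colors.
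\end{dfn}

For $k\ge3$, let
\begin{equation*}
T_k=\Big\{\frac{c-a}{b-a}:\ a,b,c\in[k]\text{ are distinct}\Big\}.
\end{equation*}
Then $T_3=\{-1,\frac12,2\}$, and the $T_3$-rainbow colorings are exactly the only rainbow $3$-APs sets. The ratio $\frac12$ separates the two ends of a $3$-AP, and the ratios $-1,2$ separate neighboring terms. In general, a coloring is $T_k$-rainbow when any three elements of $A$ lying in a common $k$-AP get distinct colors. In particular, every $k$-AP contained in $A$ is then rainbow.

For $n$ a power of a large integer $C$, the construction of \cite{PT} gives a $T_3$-rainbow coloring with $O(n^{\alpha})$ uncolored integers and $n^{\beta}$ colors, where
\begin{equation*}
\alpha=1-\frac{1}{18C^6\log C},\qquad \beta=\log_C\big(10C^{16/C}\log_2C\big).
\end{equation*}
Here $\beta<1$ forces $C>100$. Its extension to $k$-APs records the base-$C$ digits modulo $k!$, and so needs $C>k!$.

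\subsection{The rainbow caching scheme}
A server holds $N$ files, and each of $K\ge2$ users can store $M$ files. After every user $x$ has requested a file $W_{d_x}$, the server broadcasts a message whose length is $R$ files. We call $R$ the rate and $K(1-M/N)/R$ the coding gain.

The scheme of \cite{XXGL} starts from a coloring $\chi$ of a set $A\subseteq[2K]$, and splits each file into $K$ packets.
\begin{enumerate}
\item \textbf{Placement phase:} User $x\in[K]$ stores packet $y\in[K]$ of every file if $x+y\notin A$.
\item \textbf{Delivery phase:} Each pair with $x+y\in A$ gets the label $\Psi(x,y)=(x-y,\chi(x+y))$. For each label that occurs, the server sends the XOR of the packets $W_{d_x}^{(y)}$ over the pairs with this label.
\end{enumerate}
If two different pairs $(x,y)$ and $(x',y')$ have the same label, then $x+y\ne x'+y'$, and $x+y'=x'+y$ is the midpoint of these two sums. Suppose that $\chi$ is $\{\frac12\}$-rainbow. Then this midpoint is uncolored, so each label class is an induced matching of the bipartite graph $\{(x,y):x+y\in A\}$, and every user can decode. With $u$ uncolored integers and $r$ colors, the scheme has
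\begin{equation}\label{eq:scheme}
\frac MN\le\frac uK,\qquad R\le2r.
\end{equation}

\subsection{Sums and differences}
\begin{thm}[\cite{KT99}]\label{thm:KT}
Let $G$ be a finite set of pairs $(a,b)$ of elements of an abelian group. If each of $a$, $b$ and $a+b$ takes at most $w$ values on $G$, then $a-b$ takes at most $w^{11/6}$ values on $G$.
\end{thm}

For $(x,h)\in\Q^d\times\Q^d$ and $s\in\Q$, write $\pi_s(x,h)=x+sh$.

\begin{conj}[Arithmetic Kakeya conjecture \cite{KT02,GR}]\label{conj:AK}
For every $\varepsilon>0$ there is a nonempty finite set $S\subset\Q\setminus\{0\}$ such that every finite $G\subset\Q^d\times\Q^d$, in any dimension $d$, satisfies
\begin{equation*}
|\pi_0(G)|\le\max_{s\in S}|\pi_s(G)|^{1+\varepsilon}.
\end{equation*}
\end{conj}

The conjecture is usually stated for $G\subset\Z^2$, with $a-b$ on the left and projections $a+rb$ on the right. A linear change of coordinates and a generic linear map $\Q^d\to\Q$ show that the two forms are equivalent.

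\section{The critical exponent}\label{sec:critical}
We fix a ratio set $T$, and a positive integer $D$ such that $Dt\in\Z$ and $|t|\le D$ for all $t\in T$. The next definition models a family of color classes of size $g$.

\begin{dfn}
Let $g\ge2$. A \emph{$g$-system} consists of a finite set $\Omega$ with $|\Omega|\ge2$ and injective maps $X_1,\ldots,X_g:\Omega\to\Q^d$, for some $d$. Its \emph{width} is
\begin{equation*}
w=\max_{t\in T}\ \max_{i\ne j}\ \big|\{L_t(X_i(\omega),X_j(\omega)):\omega\in\Omega\}\big|.
\end{equation*}
Let $\rho_g(T)$ be the infimum of $\log w/\log|\Omega|$ over all $g$-systems. The \emph{critical exponent} of $T$ is $\alpha(T)=\sup_g\rho_g(T)$. We write $\alpha_k=\alpha(T_k)$.
\end{dfn}

Note that $0\le\rho_2(T)\le\rho_3(T)\le\cdots\le1$.

\begin{example}\label{eg:hexagon}
Let $\Omega$ be the union of the three pairs $\{1,3\}$, $\{-1,2\}$, $\{-3,-2\}$, and let $\bar x$ be the partner of $x$ in its pair. Then $2x-\bar x\in\{-4,-1,5\}$, and there are only three midpoints. Thus $X_1(x)=x$ and $X_2(x)=\bar x$ form a $2$-system of width $3$ for $T_3$. Up to a linear change of variables, this is the example on $\{0,1,3\}$ in \cite{KT99}.
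\end{example}

\begin{thm}\label{thm:transition}
Let $T$ be a ratio set.
\begin{enumerate}
\item If $\alpha>\alpha(T)$, then $(\alpha,\beta)$ is $T$-achievable for some $\beta<1$.
\item If $\alpha<\alpha(T)$, then there is $c>0$ such that, for all large $n$, every $T$-rainbow coloring of $[n]$ with at most $n^{\alpha}$ uncolored integers uses at least $cn$ colors.
\item For every $g\ge2$,
\begin{equation}\label{eq:sandwich}
\rho_g(T)\le\alpha(T)\le1-\Big(1-\frac1g\Big)\big(1-\rho_g(T)\big).
\end{equation}
\end{enumerate}
\end{thm}

The proof needs three lemmas. The first extracts a system from a coloring.

\begin{lem}\label{lem:extract}
Let $g,r\ge2$. A $T$-rainbow coloring of $[n]$ with at most $r$ colors leaves at least
\begin{equation*}
\Big\lfloor\frac{n}{12D^2gr}\Big\rfloor\, r^{\rho_g(T)}
\end{equation*}
integers uncolored.
\end{lem}
\begin{proof}
Put $W=4gDr$. It suffices to find $r^{\rho_g(T)}$ uncolored integers in each interval $J=\{z+1,\ldots,z+3DW\}\subseteq[n]$. We may assume that $J$ has fewer than $r$ uncolored integers. Let
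\begin{equation*}
I=\{z+DW+iD:\ 0\le i<4gr\}.
\end{equation*}
For $x,y\in I$ and $t\in T$, the number $t(y-x)$ is an integer of absolute value less than $DW$. Hence $L_t(x,y)\in J$.

At least $3gr$ elements of $I$ are colored. Split each color class of $I$ into disjoint $g$-tuples, leaving out fewer than $g$ elements. This gives at least $r$ monochromatic tuples. Let $\Omega$ consist of $r$ of them, and let $X_i(\omega)$ be the $i$-th entry of $\omega$. This is a $g$-system, so its width is at least $r^{\rho_g(T)}$. Every value $L_t(X_i(\omega),X_j(\omega))$ with $i\ne j$ is an uncolored element of $J$.
\end{proof}

The second lemma carries a coloring from high dimension to $[n]$. For a colored finite set $E\subset\Z^d$, define its \emph{shadow} by
\begin{equation*}
\partial E=\{L_t(x,y):\ t\in T,\text{ and }x\ne y\text{ in }E\text{ have the same color}\}.
\end{equation*}

\begin{lem}\label{lem:project}
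Let $\Sigma\subset\Z$ be finite, and let $n$ be large in terms of $T$ and $\Sigma$. Suppose that $E\subseteq\Sigma^d$ has at least $2n$ elements and is colored with at most $r$ colors. Then $[n]$ has a $T$-rainbow coloring with at most $r\log_2(4n)$ colors and at most $|\partial E|\log_2(4n)$ uncolored integers.
\end{lem}
\begin{proof}
Choose a prime $p$ with $n<p\le2n$. Since $n$ is large, $p\nmid D$ and the points of $E$ are distinct modulo $p$. Let $\phi(x)=\langle a,x\rangle+b$, where $a\in\F_p^d$ and $b\in\F_p$ are independent and uniform. This map is defined on $E$ and on $\partial E$, and it commutes with each $L_t$.

The values of $\phi$ on $E$ are uniform and pairwise independent. For $z\in\F_p$, the number $Y$ of points of $E$ sent to $z$ therefore has mean $\mu=|E|/p\ge1$ and satisfies $\mathbb EY^2\le\mu+\mu^2$. By the Cauchy--Schwarz inequality, $\Pr(Y>0)\ge\mu/(1+\mu)\ge\frac12$. Let $m=\lfloor\log_2p\rfloor+1\le\log_2(4n)$. Since $p2^{-m}<1$, there are such maps $\phi_1,\ldots,\phi_m$ with $\bigcup_i\phi_i(E)=\F_p$.

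Regard $[n]$ as a subset of $\F_p$, and leave the elements of $\bigcup_i\phi_i(\partial E)$ uncolored. For every other $z\in[n]$, fix a representation $z=\phi_i(x)$ with $x\in E$, and color $z$ by the pair consisting of $i$ and the color of $x$. If $z\ne z'$ get the same color, then $z=\phi_i(x)$ and $z'=\phi_i(x')$ for distinct $x,x'$ of the same color. Then $L_t(z,z')$ reduces modulo $p$ to $\phi_i(L_t(x,x'))\in\phi_i(\partial E)$, so it is not a colored integer.
\end{proof}

The third lemma turns classes of bounded size into classes of polynomial size.

\begin{lem}\label{lem:amplify}
If $\alpha>1-(1-1/g)(1-\rho_g(T))$, then $(\alpha,\beta)$ is $T$-achievable for some $\beta<1$.
\end{lem}
\begin{proof}
Choose a $g$-system with $|\Omega|=q$ and width $q^{\rho}$, a number $0<\theta<1-1/g$, and a small $\gamma>0$, such that
\begin{equation*}
\alpha':=1-\theta(1-\rho)+2\gamma<\alpha.
\end{equation*}
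After scaling, the maps $X_i$ are integer valued. If $\gamma$ is small enough, the Gilbert--Varshamov bound gives, for every large $\ell$, a code $\mathcal C\subseteq[g]^{\ell}$ of size $\lceil q^{\gamma\ell}\rceil$ and minimum distance at least $\theta\ell$.

Let $E$ consist of the vectors
\begin{equation*}
\big(X_{c_1}(\omega_1),\ldots,X_{c_\ell}(\omega_\ell),c_1,\ldots,c_\ell\big),\qquad c\in\mathcal C,\ \omega\in\Omega^{\ell}.
\end{equation*}
These $q^{\ell}|\mathcal C|$ vectors are distinct, and their entries lie in a finite set which does not depend on $\ell$. Give such a vector the color $\omega$.

Fix $t\in T$ and two distinct codewords $c,c'$. As $\omega_i$ varies, $L_t(X_{c_i}(\omega_i),X_{c'_i}(\omega_i))$ takes at most $q^{\rho}$ values if $c_i\ne c'_i$, and $q$ values otherwise. Hence
\begin{equation*}
|\partial E|\le|T|\,|\mathcal C|^2q^{(1-\theta(1-\rho))\ell}=O(q^{\alpha'\ell}).
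\end{equation*}
Take the least $\ell$ with $q^{(1+\gamma)\ell}\ge2n$, so that $q^{\ell}=O(n^{1/(1+\gamma)})$. Lemma~\ref{lem:project} gives a coloring of $[n]$ with $O(n^{1/(1+\gamma)}\log n)$ colors and $O(n^{\alpha'}\log n)$ uncolored integers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
The right side of \eqref{eq:sandwich} is at most $\alpha(T)+1/g$. So part 1 follows from Lemma~\ref{lem:amplify} with $g$ large. For part 2, choose $g$ with $\rho_g(T)>\alpha$, and put $r=\lfloor n/(12D^2g)\rfloor$. By Lemma~\ref{lem:extract}, a coloring with at most $r$ colors leaves at least $r^{\rho_g(T)}$ integers uncolored, which exceeds $n^{\alpha}$ for large $n$. The first inequality in \eqref{eq:sandwich} holds by definition. If the second failed, a value of $\alpha$ strictly between its two sides would satisfy the hypotheses of both part 2 and Lemma~\ref{lem:amplify}, whose conclusions contradict each other.
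\end{proof}

\section{Only rainbow $3$-APs sets}\label{sec:three}
\subsection{A lower bound from sums and differences}
\begin{thm}\label{thm:lower}
We have $\alpha_3\ge6/11$. Moreover, an only rainbow $3$-APs set in $[n]$ with at most $r\ge2$ colors misses at least $\lfloor n/(96r)\rfloor r^{6/11}$ integers. In particular, every $T_3$-achievable pair with $0<\beta<1$ satisfies
\begin{equation*}
11\alpha+5\beta\ge11.
\end{equation*}
\end{thm}
\begin{proof}
Take a $2$-system of width $w$ for $T_3$, and put $a=2X_1-X_2$ and $b=-(X_1+X_2)$. Then $a+b=X_1-2X_2$, so each of $a$, $b$ and $a+b$ takes at most $w$ values. On the other hand, $a-b=3X_1$ takes $|\Omega|$ values. Theorem~\ref{thm:KT} gives $|\Omega|\le w^{11/6}$, so $\rho_2(T_3)\ge6/11$. The remaining statements follow from Lemma~\ref{lem:extract} with $g=D=2$.
\end{proof}

\begin{rmk}\label{rmk:pairs}
A lower bound for $\rho_2(T_3)$ cannot be much better. Following an example in \cite{Lemm}, let $\Omega$ be the set of pairs $a,c\in\{0,1\}^{9d}$ at Hamming distance $7d$, with $X_1=2a+c$ and $X_2=a+2c$. The three combinations are multiples of $a$, $c$ and $a+c$. So the width is $2^{9d}$, while $|\Omega|=2^{9d}\binom{9d}{2d}$. Letting $d\to\infty$ gives $\rho_2(T_3)<0.57$.
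\end{rmk}

\subsection{Construction from anticommuting matrices}
Passing from pairs to large classes through \eqref{eq:sandwich} loses half of $1-\rho_2(T)$. By Theorem~\ref{thm:lower}, this route cannot bring $\alpha_3$ below $17/22$. We now construct $g$-systems whose quality does not depend on $g$.

\begin{lem}\label{lem:clifford}
Let $g\ge2$, let $\nu=2^g$, and let $\lambda\notin\{0,1,-1\}$ be an algebraic number. There are invertible $2\nu\times2\nu$ matrices $\Gamma_1(\lambda),\ldots,\Gamma_g(\lambda)$ with algebraic entries such that, for all $i\ne j$, the matrix $\Gamma_i(\lambda)^{-1}\Gamma_j(\lambda)$ is diagonalizable with eigenvalues $\lambda$ and $1/\lambda$, each of multiplicity $\nu$.
\end{lem}
\begin{proof}
Let
\begin{equation*}
P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
E_i=Z^{\otimes i}\otimes P\otimes I_2^{\otimes(g-i)}\quad(0\le i\le g).
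\end{equation*}
These matrices satisfy $E_i^2=I$, and $E_iE_j=-E_jE_i$ for $i\ne j$. Choose $a,b$ with $2a^2=\lambda+1/\lambda$ and $a^2+b^2=1$, and put $\Gamma_i=aE_0+bE_i$. Then
\begin{equation*}
\Gamma_i^2=I,\qquad\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=(\lambda+1/\lambda)I\quad(i\ne j).
\end{equation*}
So $U=\Gamma_i^{-1}\Gamma_j$ satisfies $U+U^{-1}=(\lambda+1/\lambda)I$, that is, $(U-\lambda I)(U-\lambda^{-1}I)=0$. As $\lambda\ne1/\lambda$, the matrix $U$ is diagonalizable. The two multiplicities are equal because $\Gamma_i^{-1}U\Gamma_i=U^{-1}$.
\end{proof}

\begin{example}
For $\lambda=2$ we get $(2\Gamma_i-\Gamma_j)^2=0$ for all $i\ne j$. Thus all the matrices $2\Gamma_i-\Gamma_j$ lose half of their rank, although each $\Gamma_i$ is invertible.
\end{example}

\begin{thm}\label{thm:upper}
If $|T|\ge2$, then $\frac12\le\alpha(T)\le1-\frac1{|T|}$. In particular,
\begin{equation*}
\alpha_3\le\frac23\qquad\text{and}\qquad\alpha(\{-1,2\})=\frac12.
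\end{equation*}
\end{thm}
\begin{proof}
For $t\ne t'$, the values $L_t(x,y)$ and $L_{t'}(x,y)$ determine $x$. Hence every system has $|\Omega|\le w^2$, which gives the lower bound.

For the upper bound, fix $g$ and put $\lambda_t=(t-1)/t$ for $t\in T$. These numbers are distinct and different from $0$ and $1$. They satisfy $\lambda_{1-t}=1/\lambda_t$, and $\lambda_t=-1$ exactly when $t=\frac12$.

\begin{clm}\label{clm:matrices}
There are invertible matrices $A_1,\ldots,A_g$ of order $2\nu^2|T|$ with algebraic entries such that, for all $i\ne j$ and $t\in T$, the $\lambda_t$-eigenspace of $A_i^{-1}A_j$ has dimension $2\nu^2$.
\end{clm}
\begin{proof}[Proof of Claim~\ref{clm:matrices}]
We define $A_i$ as a block diagonal matrix. For each two-element set $\{t,1-t\}\subseteq T$, fix one of its elements $t$ and take $2\nu$ blocks equal to $\Gamma_i(\lambda_t)$. If $\frac12\notin T$, we are done by Lemma~\ref{lem:clifford}.

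Suppose that $\frac12\in T$. Since $|T|\ge2$, one of the fixed elements $t\ne\frac12$ is available. Choose $\mu$ with $\mu^2=-\lambda_t$, so that $\mu\notin\{0,1,-1\}$. Replace $\nu$ of the blocks $\Gamma_i(\lambda_t)$ by the single block
\begin{equation*}
B_i=\Gamma_i(\mu)\otimes\Gamma_i(-\mu).
\end{equation*}
The matrix $B_i^{-1}B_j$ is diagonalizable, and its eigenvalues are the four products
\begin{equation*}
-\mu^2=\lambda_t,\qquad-\mu^{-2}=1/\lambda_t,\qquad-1,\qquad-1,
\end{equation*}
each taken $\nu^2$ times. So the replacement keeps the multiplicities of $\lambda_t$ and $1/\lambda_t$, and adds the eigenvalue $-1$ with multiplicity $2\nu^2$.
\end{proof}

The entries of the $A_i$ lie in a number field. Choosing a basis of this field over $\Q$, we may regard the $A_i$ as invertible linear maps of some $\Q^d$. This multiplies all dimensions by the degree of the field. Since
\begin{equation*}
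(1-t)A_i+tA_j=tA_i\big(A_i^{-1}A_j-\lambda_tI\big),
\end{equation*}
the left side has rank $\kappa=d(1-1/|T|)$ whenever $i\ne j$ and $t\in T$.

Let $\Omega=[H]^d$ and $X_i(\omega)=A_i\omega$. The image of $\omega$ under a fixed rational map of rank $\kappa$ is determined by $\kappa$ of its coordinates, and each of them takes $O(H)$ values on $\Omega$. So this $g$-system has width $O(H^{\kappa})$. Letting $H\to\infty$ gives $\rho_g(T)\le1-1/|T|$ for every $g$.
\end{proof}

\begin{rmk}
No other choice of invertible matrices $A_i$ does better, since eigenspaces of distinct eigenvalues are independent. Remark~\ref{rmk:pairs} shows that nonlinear systems do beat $2/3$ when $g=2$. We do not know whether they do so for large $g$.
\end{rmk}

\subsection{Explicit exponents}
Theorem~\ref{thm:upper} only guarantees some $\beta<1$. The next lemma gives explicit values.

\begin{lem}\label{lem:pairs}
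Let $\Sigma\subset\Z$ be a disjoint union of $q$ pairs $\{x,\bar x\}$. Suppose that $L_t(x,\bar x)$ takes at most $w$ values on $\Sigma$ for each $t\in T$. Then for all integers $d\ge1$ and $s\ge0$, the set $E=\Sigma^d$ has a coloring with at most $q^d2^s$ colors such that
\begin{equation*}
|\partial E|\le|T|(2q+w)^d2^{-s}.
\end{equation*}
\end{lem}
\begin{proof}
Label the two elements of each pair by $0$ and $1$, and let $\psi(x)\in\F_2^d$ be the vector of labels of $x\in\Sigma^d$. Let $H$ be a uniformly random $s\times d$ matrix over $\F_2$. Color $x$ by the sequence of pairs containing its entries, together with $H\psi(x)$.

If $x\ne y$ have the same color, then $y$ is obtained from $x$ by passing to partners on a nonempty set $I\subseteq[d]$ with $H\mathbf 1_I=0$. A given $I$ satisfies this equation with probability $2^{-s}$, and it contributes at most $|T|w^{|I|}(2q)^{d-|I|}$ points to the shadow. Summing over $I$ gives the stated bound for the expectation of $|\partial E|$.
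\end{proof}

\begin{thm}\label{thm:explicit}
If $\alpha,\beta<1$ and $\alpha+\beta>\log_627=1.839\ldots$, then $(\alpha,\beta)$-only rainbow $3$-APs sets exist for all large $n$. In particular, we may take $\alpha=\beta=0.92$.
\end{thm}
\begin{proof}
Choose $\beta'<\beta$ with $\alpha+\beta'>\log_627$. Then $\beta'>\log_63$. Take the least $d$ with $6^d\ge2n$, and let $s=\lceil\log_2(n^{\beta'}/3^d)\rceil$, which is nonnegative for large $n$. Apply Lemma~\ref{lem:pairs} to Example~\ref{eg:hexagon}, where $q=w=3$. We get at most $2n^{\beta'}$ colors and a shadow of size at most $3\cdot27^dn^{-\beta'}=O(n^{\log_627-\beta'})$. Now apply Lemma~\ref{lem:project}.
\end{proof}

\section{Longer progressions}\label{sec:long}
The sets $T_k$ increase with $k$, and their union is $\Q\setminus\{0,1\}$. Hence $\alpha_k$ is nondecreasing. We first show that it grows very slowly, by a symmetric variant of the construction in \cite{GR}.

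\begin{thm}\label{thm:loglog}
There is an absolute constant $c>0$ such that $\alpha_k\le1-c/\log\log k$ for all $k\ge3$.
\end{thm}
\begin{proof}
Let $m=\lceil30\log_2k\rceil$, and let $Q$ be the product of the first $m$ primes greater than $3$. Let $\Omega$ be the set of $x\in[Q]$ coprime to $Q$. Put $X_1(x)=x$ and $X_2(x)=\bar x$, where $\bar x\in[Q]$ is the inverse of $x$ modulo $Q$. For $t\in T_k$, the number $L_t(x,\bar x)$ is a fixed multiple of $ax+b\bar x$, where $a,b$ are integers with $0<|a|,|b|<k$.

Let $p$ be a prime factor of $Q$ with $p\nmid ab$. The function $ax+b/x$ on $\F_p^*$ is invariant under the involution $x\mapsto b/(ax)$, which has at most two fixed points. So it takes at most $(p+1)/2\le\frac34(p-1)$ values. At most $2\log_2k$ primes divide $ab$, and modulo each of them there are at most $p-1$ values. Finally, $|ax+b\bar x|<2kQ$, so each residue modulo $Q$ comes from at most $4k$ values. Therefore
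\begin{equation*}
w\le4k\,(3/4)^{m-2\log_2k}|\Omega|\le(3/4)^{m/2}|\Omega|,
\end{equation*}
where we used $(4/3)^{13\log_2k}>k^5>4k$. Since $\log|\Omega|=O(m\log m)$, we get $1-\rho_2(T_k)=\Omega(1/\log m)$. The theorem follows from \eqref{eq:sandwich} with $g=2$.
\end{proof}

It is natural to ask whether one exponent $\alpha<1$ works for all $k$.

\begin{thm}\label{thm:kakeya}
We have $\lim_{k\to\infty}\alpha_k=1$ if and only if Conjecture~\ref{conj:AK} is true.
\end{thm}
\begin{proof}
Suppose that the conjecture is true. Fix $\varepsilon>0$ and take the corresponding set $S$. Choose a nonzero rational $\lambda$ with $1\notin\lambda S$. Then $\lambda S\subseteq T_k$ for all large $k$. Given a $2$-system of width $w$ for such a $T_k$, let $G$ be the image of $\Omega$ under $(X_1,\lambda(X_2-X_1))$. Then $|\pi_0(G)|=|\Omega|$, and $\pi_s(G)$ is the set of values of $L_{\lambda s}(X_1,X_2)$. So $|\Omega|\le w^{1+\varepsilon}$, and $\alpha_k\ge\rho_2(T_k)\ge1/(1+\varepsilon)$.

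Now suppose that the conjecture fails for some $\varepsilon>0$, and fix $0<\eta<\varepsilon/(1+\varepsilon)$.

\begin{clm}\label{clm:regular}
For every nonempty finite $S\subset\Q\setminus\{0\}$, there is a set $G$ of some size $m\ge2$ on which $\pi_0$ is injective, such that for each $s\in S$ we have $|\pi_s(G)|\le m^{1-\eta}$ and all nonempty fibers of $\pi_s$ on $G$ have the same size.
\end{clm}
\begin{proof}[Proof of Claim~\ref{clm:regular}]
Take a counterexample $G_0$ for $S$. After deleting points, we may assume that $\pi_0$ is injective on it. Then $m_0=|G_0|\ge2$, and $|\pi_s(G_0)|\le m_0^{1/(1+\varepsilon)}$ for $s\in S$. Let $G$ be the set of words of length $\ell=jm_0$ in which each element of $G_0$ occurs exactly $j$ times. We view a word as a pair of long vectors, so that $\pi_s$ acts letter by letter. Then $\pi_0$ is injective on $G$ and $|\pi_s(G)|\le m_0^{\ell/(1+\varepsilon)}$, while $|G|=m_0^{(1-o(1))\ell}$ as $j\to\infty$. Permuting the positions acts transitively on $G$ and commutes with $\pi_s$, so the fibers have equal sizes. A large $j$ proves the claim.
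\end{proof}

A $2$-system needs two injective maps, while the claim provides only one. We obtain the second by gluing two copies of $G$ along a well-chosen projection. Let $T$ be any ratio set, and put $J=\lceil4/\eta\rceil$. For $0\le j\le J$, let $S_j$ be the set of products of at most $j$ elements of $T$, with repetition allowed and with $S_0=\{1\}$. Apply Claim~\ref{clm:regular} to $S_J$, and put $M_j=\max_{s\in S_j}|\pi_s(G)|$. Since $1\le M_0\le\cdots\le M_J\le m$, there is $j<J$ with
\begin{equation*}
M_{j+1}\le m^{\eta/4}M_j.
\end{equation*}
Choose $\lambda\in S_j$ with $|\pi_\lambda(G)|=M_j$.

Number the points of each fiber of $\pi_\lambda$ from $1$ to $m/M_j$. Let $\Omega$ be the set of pairs $(u,v)\in G^2$ whose two points have the same number, so that $|\Omega|=mM_j$. Define
\begin{equation*}
X_1(u,v)=\big(\pi_0(u),\pi_\lambda(v)\big),\qquad X_2(u,v)=\big(\pi_\lambda(u),\pi_0(v)\big).
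\end{equation*}
The value $\pi_0(u)$ determines $u$, and the number of $u$ together with $\pi_\lambda(v)$ determines $v$. So $X_1$ is injective, and likewise $X_2$. For $t\in T$,
\begin{equation*}
L_t(X_1,X_2)=\big(\pi_{t\lambda}(u),\pi_{(1-t)\lambda}(v)\big),
\end{equation*}
and both $t\lambda$ and $(1-t)\lambda$ lie in $S_{j+1}$. Using $M_j\le m^{1-\eta}$ and $|\Omega|\le m^2$, we get
\begin{equation*}
w\le M_{j+1}^2\le m^{\eta/2}M_j^2\le m^{-\eta/2}|\Omega|\le|\Omega|^{1-\eta/4}.
\end{equation*}
Thus $\rho_2(T)\le1-\eta/4$, and \eqref{eq:sandwich} gives $\alpha(T)\le1-\eta/8$. This holds for every $T$, so $\alpha_k$ does not tend to $1$.
\end{proof}

\begin{rmk}\label{rmk:weak}
Consider the weaker condition of \cite{XXGL}, which only asks that the $k$-APs contained in $A$ be rainbow. The colorings behind Theorem~\ref{thm:loglog} satisfy it. Moreover, a proof that $\alpha$ must tend to $1$ under this condition, for $\beta<1$, would prove Conjecture~\ref{conj:AK}. We have not proved the converse for the weaker condition.
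\end{rmk}

\section{Application to coded caching}\label{sec:caching}
\subsection{Schemes from only rainbow $3$-APs sets}
\begin{thm}\label{thm:caching}
Consider the rainbow schemes built from only rainbow $3$-APs sets, with $0<M\le N/2$. Fix $\delta>0$, and let $K$ be large.
\begin{enumerate}
\item If $\delta<1-\alpha_3$, in particular if $\delta<1/3$, some such scheme has $M/N\le K^{-\delta}$ and $R\le K^{1-c}$, where $c=c(\delta)>0$.
\item If $\delta>1-\alpha_3$, in particular if $\delta>5/11$, every such scheme with $M/N\le K^{-\delta}$ has $R=\Omega(K)$.
\item Every such scheme has $R=\Omega\big(\min\{K,(N/M)^{11/5}\}\big)$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from \eqref{eq:scheme} and Theorem~\ref{thm:transition}, with $\alpha_3<\alpha<1-\delta$.

For the other parts, let $x_0=\lfloor K/2\rfloor$ and $J=\{x_0+1,\ldots,x_0+K\}$. The cache of user $x_0$ shows that $J$ has at most $KM/N$ uncolored integers. Let $r\ge1$ be the number of colors on $J$. Each element of $J$ equals $x+y$ for at least $x_0$ pairs $(x,y)\in[K]^2$, and these pairs have distinct differences. So there are at least $x_0r$ labels, and $R\ge r/3$. The restriction of the coloring to $J$ is a translate of a $T_3$-rainbow coloring of $[K]$. Part 2 now follows from Theorem~\ref{thm:transition}. For part 3, put $r'=\max\{r,2\}\le2r$. By Theorem~\ref{thm:lower}, either $r'>K/96$ or $M/N\ge(r')^{-5/11}/192$.
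\end{proof}

\subsection{Schemes using only the midpoints}
As noted in Section~\ref{sec:pre}, decoding only needs a $\{\frac12\}$-rainbow coloring. In cyclic groups, this is essentially the non-half-sum condition of Cheng et al. \cite{NHSDP}. A $2$-system with $X_2=-X_1$ has width $1$ for this ratio set, so \eqref{eq:sandwich} gives $\alpha(\{\frac12\})\le\frac12$. Hence the relaxed scheme has polynomial gain for every $\delta<\frac12$, as do the graphs of \cite{AMS}. By Theorem~\ref{thm:caching}, schemes from only rainbow $3$-APs sets cannot achieve this when $5/11<\delta<1/2$.

The relaxed condition also admits a very simple coloring, by the syndrome of the binary expansion.

\begin{thm}\label{thm:binary}
For all integers $K\ge2$ and $s\ge0$, there is a $\{\frac12\}$-rainbow coloring of $[2K]$ with at most $2^s$ colors and at most $9K^{\log_23}2^{-s}$ uncolored integers. It gives a scheme with $K$ packets per file and
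\begin{equation*}
R\le2^{s+1},\qquad\frac MN\le9K^{\log_2(3/2)}2^{-s}.
\end{equation*}
\end{thm}
\begin{proof}
Choose $d$ with $2K\le2^d<4K$. Apply Lemma~\ref{lem:pairs} with $\Sigma=\{0,1\}$ and $q=w=1$. The affine map $x\mapsto1+\sum_ix_i2^{i-1}$ sends $\{0,1\}^d$ bijectively onto $[2^d]$. Transfer the coloring by this map, leave the image of the shadow uncolored, and restrict to $[2K]$. At most $3^d2^{-s}\le9K^{\log_23}2^{-s}$ integers are uncolored. Now use \eqref{eq:scheme}.
\end{proof}

For instance, we get $M/N=O(K^{-0.207})$ together with $R=O(K^{0.793})$. The bound on the cache is nontrivial only for rates above $K^{\log_2(3/2)}$, so it does not replace the constructions of \cite{AMS,PT} for small rates. It does, however, improve the covering of a complete graph by two graphs in \cite{AMS}.

\begin{thm}\label{thm:graphs}
The edges of the complete bipartite graph $K_{n,n}$ can be split into two graphs, each a union of $O(n^{1.724})$ induced matchings. For the complete graph $K_n$, the same holds with $O(n^{1.757})$ induced matchings.
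\end{thm}
\begin{proof}
By greedy coloring, a graph of maximum degree $\Delta$ is a union of at most $2\Delta^2$ induced matchings. Let $\kappa=\frac13\log_26=0.8616\ldots$, and apply Theorem~\ref{thm:binary} with $2^s=\Theta(K^{2\kappa-1})$. Then $O(K^{\kappa})$ integers are uncolored. The labels $\Psi$ split the bipartite graph $G_K=\{(x,y)\in[K]^2:x+y\in A\}$ into $O(K^{2\kappa})$ induced matchings. Its bipartite complement has maximum degree $O(K^{\kappa})$, so it is also a union of $O(K^{2\kappa})$ induced matchings. Taking $K=n$ proves the first statement.

For the second, we use the block argument of \cite{PT}. Let $K=\lceil n^{1/(2-\kappa)}\rceil$, and split the $n$ vertices into $b=O(K^{1-\kappa})$ blocks of size at most $K$. Put no edges inside a block. Between any two blocks, put a copy of $G_K$, restricted to the vertices that are present. The matchings of all the copies remain induced, and there are $O(b^2K^{2\kappa})=O(K^2)$ of them. The complement has maximum degree at most $K+O(bK^{\kappa})=O(K)$, so it is a union of $O(K^2)$ induced matchings too. Finally, $2/(2-\kappa)<1.757$.
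\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have studied how many integers an only rainbow set must leave uncolored. The number of colors drops from linear to polynomially smaller at a critical exponent, and the rainbow caching scheme has the same transition in its cache size. For $3$-APs this exponent lies between $6/11$ and $2/3$. Our upper bound is the best that invertible matrices can give, while our lower bound only uses pairs of integers from a color class.

\begin{ques}
Is $\alpha_3=2/3$? For the relaxed scheme, is $\alpha(\{\frac12\})=1/2$?
\end{ques}

For long progressions in which any three colored terms must get distinct colors, we showed that the critical exponent tends to $1$ exactly when the arithmetic Kakeya conjecture holds. By Remark~\ref{rmk:weak}, one direction remains open for the original definition.

\begin{ques}
Suppose that a single $\alpha<1$ has the following property: for every $k$ there is $\beta<1$ such that $(\alpha,\beta)$-only rainbow $k$-APs sets, in the sense of \cite{XXGL}, exist for all large $n$. Must Conjecture~\ref{conj:AK} be false?
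\end{ques}

\end{document}
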